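# Sample Likelihoods in Entropic GANs: Polynomial Time in Every Dimension and at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic GANs and Gaussian VAEs share one probability model: a Gaussian latent vector in $\mathbb R^r$ passes through a generator and is observed with noise of variance $\lambda$. The model gives a variational lower bound on sample likelihoods, but does not say whether any efficient method can make such a bound tight. We show that one can, under a condition that does not involve the dimension. If an $L$-Lipschitz generator is within relative Lipschitz distance $\eta$ of a linear map, and $\eta$ is below a universal constant, then log-likelihoods can be computed in polynomial time with average gap $\varepsilon+O\big(r\log(1+L^2/\lambda)e^{-c\eta^{-1/4}}\big)$. The generator need not be smooth and may have any architecture. This covers every Lipschitz generator at a small constant signal-to-noise ratio, and generators with a small residual branch at every noise level. The proof rests on a defective log-Sobolev inequality for the posterior with a dimension-free constant. Conversely, if noisy 3-XOR is hard, then at a large constant $\eta$ no polynomial-time estimator achieves gap $r/4$.

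## 1. Introduction

Model selection, outlier detection and hypothesis testing need the likelihood of a sample, and a GAN does not provide one. Balaji, Hassani, Chellappa and Feizi (2019) addressed this for optimal transport GANs with entropy regularization $\lambda$. For the quadratic loss their probability model is

$$Y=G(X)+\sqrt\lambda\,Z,\qquad X\sim\mathcal N(0,I_r),\quad Z\sim\mathcal N(0,I_d).\tag{1.1}$$

They proved that the entropic GAN maximizes a lower bound on the average of $\log f_Y$, where $f_Y$ is the density of $Y$. They also proposed a surrogate for $\log f_Y(y)$. Its error, the *approximation gap*, is the KL divergence from an encoder to the true posterior. They measured the error numerically, in dimension up to 64.

In this paper, we ask for which generators this gap can be closed in polynomial time. We begin with an informal account and give exact statements in Section 2. Call $G$ **$\eta$-nonlinear with linear part $A$** if, for all $x,x'$,

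$$|G(x)-G(x')-A(x-x')|^2\le\eta^2\big(\lambda|x-x'|^2+|A(x-x')|^2\big).\tag{1.2}$$

Any $L$-Lipschitz generator satisfies (1.2) with $A=0$ and $\eta=L/\sqrt\lambda$. A residual generator $G(x)=Ax+R(Ax)$, with $R$ any $\eta$-Lipschitz network, satisfies it for all $\lambda>0$. When $\eta$ is below a universal constant, we construct a polynomial-time estimator $\hat f$ with

$$\underbrace{\mathbb E\big[\log f_Y(Y)-\log\hat f(Y)\big]}_{\text{gap}}\ \le\ \varepsilon+C\underbrace{r\log(1+L^2/\lambda)}_{\text{scale of the latent information}}\exp(-c\eta^{-1/4}).$$

At constant $\eta$ the nonlinearity can change the log-likelihood by order $r$, and the posterior can have exponentially many modes. We show that such modes have little effect on the likelihood.

Our **theoretical contributions** are the following:

- We give a polynomial-time likelihood estimator and encoder whose gaps per latent dimension are stretched-exponentially small in $1/\eta$ (Theorem 1 and Corollary 1). The guarantee extends to data that the model fits only approximately (Corollary 2).
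- We prove that the posterior satisfies log-Sobolev and concentration inequalities with dimension-free constants and equally small defects (Theorem 2).
- We show that a bound on $\eta$ is necessary under a standard hardness assumption, even for ReLU networks of constant depth (Theorem 3).

### 1.1 Related Work

Wu et al. (2017) estimate likelihoods in (1.1) by annealed importance sampling and validate the results empirically. Plain importance sampling needs a number of samples exponential in the KL divergence between target and proposal (Chatterjee & Diaconis, 2018), which here can be of order $r$.

General theorems on log-Lipschitz perturbations of Gaussians (Brigati & Pedrotti, 2024) have constants exponential in the squared Lipschitz norm of the perturbation. That norm grows with the dimension in our setting. Nickl & Wang (2024) sample nonlinear posteriors through local log-concavity, for smooth forward maps. Huang et al. (2024) and Du et al. (2026) obtain fast sampling at constant temperature for specific spin glasses. We know of no earlier guarantee for arbitrary generators at constant $\eta$.

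Gupta et al. (2024) show that posterior sampling with diffusion priors is cryptographically hard. Theorem 3 instead concerns likelihoods, with constant noise and a constant Lipschitz bound.

Our proofs use several known ideas. Following a trace potential along Gaussian observations is the method of stochastic localization (Eldan, 2013). Integrating estimates over noise scales is in the spirit of Bauerschmidt & Bodineau (2021) and Chen & Eldan (2022). Lemma 3 uses the martingale decomposition of Lyons & Zheng (1988), much as Naor et al. (2006) do. The estimator is the estimator-correlator of Kailath (1969), close to the likelihood formula of Kong et al. (2023). The sampler is due to Lee, Shen & Tian (2021), and we adapt its analysis by Chen et al. (2022). The new ingredients are the potential (A.3), its two-sided drift bound, and the argument that closes that bound at constant $\eta$.

## 2. A Tight Likelihood Estimate for GANs

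Below, $C,c,\eta_0$ are positive universal constants, and $C,c$ may change from line to line. The generator $G$ is $L$-Lipschitz. Real arithmetic, Gaussian and uniform draws, and evaluations of $G$ have unit cost.

A **likelihood estimator** is a randomized algorithm that returns $\hat f(y)\ge0$ with $\int\mathbb E\hat f(y)\,dy\le1$. This includes exponentiated variational lower bounds, importance sampling estimates and normalized density models. Its **gap** is $\mathbb E\log\big(f_Y(Y)/\hat f(Y)\big)$ for $Y\sim f_Y$. The gap is nonnegative by Jensen's inequality.

**Theorem 1.** *Let $G$ be $\eta$-nonlinear with linear part $A$, where $\eta\le\eta_0$, and let $\varepsilon\in(0,1)$. There is a likelihood estimator, using only $A,\eta,L,\lambda,\varepsilon$ and values of $G$, whose gap is at most*

$$\Gamma:=\varepsilon+Cr\log(1+L^2/\lambda)\exp(-c\eta^{-1/4}).$$

*It satisfies $\mathbb E|\log\hat f(Y)-\log f_Y(Y)|\le\Gamma+\sqrt{2\Gamma}$. On input $y$, its expected running time is polynomial in $r$, $d$, $L^2/\lambda$, $1/\varepsilon$ and $|y-G(0)|^2/\lambda$. If $A=0$ and $\eta=L/\sqrt\lambda$, then $\eta^{-1/4}$ can be replaced by $(\lambda/L^2)^{1/4}$.*

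The same method bounds the approximation gap of Balaji et al.

**Corollary 1.** *Under the same assumptions and time bound, one can sample from an encoder $q(\cdot\mid y)$ with*

$$\mathbb E\,\mathrm{KL}\big(q(\cdot\mid Y)\,\|\,f_{X|Y}\big)\le\varepsilon+Cr\exp(-c\eta^{-1/4}).$$

Test samples come from a data distribution $P$, which may differ from the model. The additional error is governed by $\mathrm{KL}(P\|f_Y)$, which is what likelihood-based training reduces.

**Corollary 2.** *For every distribution $P$, the estimator of Theorem 1 satisfies*

$$\mathbb E_P\big|\log\hat f-\log f_Y\big|\le C\Big(1+\Gamma+\eta^{-1}(1+L^2/\lambda)\,\mathrm{KL}(P\|f_Y)\Big).$$

These results follow from a theorem about the posterior. For a probability measure $\mu$, write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\Lambda_\mu(\phi)=\log\int e^{\phi-\mu(\phi)}d\mu$. Define the *log-Sobolev defect* and the *concentration defect* by

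$$D_K(\mu)=\sup_{\|f\|_\mu=1}\Big\{\int f^2\log f^2\,d\mu-K\|\nabla f\|_\mu^2\Big\},\qquad T_\kappa(\mu)=\sup_\phi\big\{\Lambda_\mu(\phi)-\kappa\,\mathrm{Lip}(\phi)^2\big\}.$$

Here $f$ ranges over $C_c^\infty$, or equivalently over $H^1(\mu)$, and $\phi$ over Lipschitz functions. Both defects are nonnegative.

**Theorem 2.** *Let $G$ be $\eta$-nonlinear with linear part $A$, where $\eta\le\eta_0$. Let $\mu_Y$ be the law of $\xi=(I+A^\top A/\lambda)^{1/2}X$ given $Y$. With $K=\eta^{-1/4}$ and $\kappa=\eta^{-1/2}$,*

$$\mathbb E\big[D_K(\mu_Y)+T_\kappa(\mu_Y)\big]\le Cr\exp(-c\eta^{-1/4}).$$

*If $A=0$, the conclusion also holds with $\eta^2$ in place of $\eta$.*

A defect proportional to $r$ is unavoidable. Take $\lambda=1$ and $G_i(x)=\eta|x_i|$. The posterior variance of $X_i$ tends to infinity with $Y_i$, so for every $K$ its defect $D_K$ is positive with positive probability. Defects are superadditive over products.

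For the converse we use the following assumption (cf. Feige, 2002; Alekhnovich, 2003).

**Noisy 3-XOR assumption.** Let $d=\lceil r^{1.1}\rceil$, let $S_1,\dots,S_d$ be independent uniform 3-subsets of $[r]$, and let $s\in\{\pm1\}^r$ be uniform. Let $b_j$ be $\prod_{i\in S_j}s_i$, flipped independently with probability $1/4$. No polynomial-time algorithm distinguishes $(S,b)$ from $(S,\text{uniform signs})$ with constant advantage.

**Theorem 3.** *Under this assumption, there is a universal constant $L_0$ such that no polynomial-time likelihood estimator has gap at most $r/4$ for all $L_0$-Lipschitz ReLU generators of constant depth with $\lambda=1$. This holds even if the estimator is given the weights.*

Theorem 2 is proved in Appendix A, Theorem 1 and its corollaries in Appendix B, and Theorem 3 in Appendix C.

## 3. Review of Gaussian Observations

Let $\xi\sim\mu$ have Gaussian tails, let $F$ be Lipschitz and vector valued, and let $y_t=tF(\xi)+B_t$ for an independent Brownian motion $B$. The posterior at time $t$ is

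$$\mu_t\propto\exp\big(\langle y_t,F\rangle-t|F|^2/2\big)\,\mu .$$

We call this *observing $F$*. Put $a_t=\mu_t(F)$. Then $dW_t=dy_t-a_t\,dt$ defines a Brownian motion, and

$$d\mu_t(\phi)=\big\langle\mathrm{Cov}_{\mu_t}(\phi,F),dW_t\big\rangle,\tag{3.1}$$

$$\log\int e^{\langle y_1,F\rangle-|F|^2/2}d\mu=\int_0^1\langle a_t,dy_t\rangle-\frac12\int_0^1|a_t|^2dt,\tag{3.2}$$

$$I(\xi;y_t)=\frac12\int_0^t\mathbb E\,\mathrm{Var}_{\mu_s}(F)\,ds\ \ge\ \frac t2\,\mathbb E\,\mathrm{Var}_{\mu_t}(F).\tag{3.3}$$

These facts are classical (Kailath, 1969; Duncan, 1970). The variance of a vector is the sum of its coordinate variances.

**Lemma 1.** *Let $F$ (vector valued) and $\phi$ (scalar) be 1-Lipschitz. For every probability measure $\nu$,*

$$|\nu(F)-\mu(F)|^2\le4\kappa\big(\mathrm{KL}(\nu\|\mu)+T_\kappa\big),\tag{3.4}$$

$$\int(\phi-\mu(\phi))^2d\nu\le8\kappa\big(\mathrm{KL}(\nu\|\mu)+T_\kappa+1\big).\tag{3.5}$$

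*For Lipschitz $\psi$ and $\mu^\psi\propto e^\psi\mu$,*

$$\mathrm{KL}(\mu^\psi\|\mu)\le\tfrac K4\mathrm{Lip}(\psi)^2+D_K,\qquad\tfrac14\Lambda_\mu(4\psi)\le\Lambda_\mu(\psi)+K\,\mathrm{Lip}(\psi)^2+D_K.\tag{3.6}$$

**Proof.** Use $\nu(g)\le\mathrm{KL}(\nu\|\mu)+\log\mu(e^g)$. Taking $g=\langle\theta,F\rangle$ and optimizing over $\theta$ gives (3.4).

Averaging $e^{\Lambda_\mu(\theta\phi)}\le e^{T_\kappa+\kappa\theta^2}$ over $\theta\sim\mathcal N(0,1/(4\kappa))$ gives $\mu(e^{(\phi-\mu(\phi))^2/(8\kappa)})\le\sqrt2e^{T_\kappa}$. This gives (3.5).

The first part of (3.6) is the definition of $D_K$ with $f^2=d\mu^\psi/d\mu$. For the second, integrate $\frac d{dk}[\Lambda_\mu(k\psi)/k]=\mathrm{KL}(\mu^{k\psi}\|\mu)/k^2$ over $[1,4]$. ∎

## 4. Computing Sample Likelihoods

By translating and scaling, assume from now on that $G(0)=0$ and $\lambda=1$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

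**Algorithm 1** (input $y$).

1. Draw a Brownian bridge $(y_t)$ from $0$ to $y$ at the times $t_j=j/n$.
2. For each $j<n$, draw independent approximate samples from the posterior of $X$ given $y_{t_j}$, using Lemma 5. Let $\hat a_j$ be the average of $G$ over these samples.
3. Return
$$\hat f(y)=\varphi(y)\exp\sum_{j<n}\Big(\langle\hat a_j,\,y_{t_{j+1}}-y_{t_j}\rangle-\frac{|\hat a_j|^2}{2n}\Big).$$

The algorithm discretizes (3.2). Its Markov chains need not mix fully. The defect $D_K$ bounds their remaining KL divergence from the posterior, and $T_\kappa$ turns this into a bound on the error of $\hat a_j$.

## 5. Conclusion

Likelihoods in entropic GANs can be approximated efficiently under a Lipschitz condition that does not depend on the dimension. Under the noisy 3-XOR assumption, they cannot be once the constant in that condition is large.

The constant $\eta_0$ is small, and we have not optimized it or the exponent $1/4$. For fixed $\eta$ our error is a fixed fraction of $r$. We do not know whether error $o(r)$ is achievable in polynomial time.

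# Appendix

## A. Proof of Theorem 2

We construct a potential that dominates $D_K$. Its drift under a weak observation is controlled by $T_\kappa$, with a small coefficient. In turn, $T_\kappa$ is controlled by $D_K$ after further linear observations. Together these bound both defects.

Call $\mu$ **regular** if $\mu\propto e^U\gamma$, where $U\in C_c^\infty$ and $\gamma$ is a nondegenerate Gaussian with covariance at most $2I$. Call $F$ regular if it is a linear map plus a $C_c^\infty$ map. Observing a regular $F$ preserves regularity. Let $\mathcal L=\mathcal L_\mu=-\Delta-\nabla\log\mu\cdot\nabla$. This is the self-adjoint operator on $L^2(\mu)$ with quadratic form $\|\nabla f\|_\mu^2$.

### A.1 From entropy to concentration

**Lemma 2.** *Let $\mu$ be a random regular measure with $\mathbb E\operatorname{osc}U<\infty$, and let $\mu_s$ come from observing $F(\xi)=\xi$. Suppose $K\ge1$ and $\mathbb ED_{K/(1+s)}(\mu_s)\le b$ for all $s\ge0$. Then for every $S\ge1$,*

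$$\mathbb E\,T_{3K^2+3}(\mu)\le48Kb\log(1+S)+r/S.$$

**Proof.** Write $\mathbb E'$ for expectation given $\mu$, and put $d_s=D_{K/(1+s)}(\mu_s)$. Let $m_s$ and $m_s^\phi$ be the means of $\mu_s$ and $\mu_s^\phi$. By (3.1) and Itô's formula,

$$\Lambda_\mu(\phi)=\mathbb E'\Lambda_{\mu_u}(\phi)+\frac12\int_0^u\mathbb E'|m_s^\phi-m_s|^2ds.\tag{A.1}$$

*Linear functions.* Identify a vector $\theta$ with the function $\langle\theta,\cdot\rangle$, and set

$$\delta_s=\sup_\theta\Big\{\Lambda_{\mu_s}(\theta)-\frac{6K|\theta|^2}{1+s}\Big\}.$$

The Gaussian factor of $\mu_s$ has covariance at most $2I/(1+s)$. Comparing with it gives $\Lambda_{\mu_s}(\theta)\le2\operatorname{osc}U+2|\theta|^2/(1+s)$. Hence $\delta^*=\sup_s\mathbb E\delta_s$ is finite. The proof of (3.4), together with (3.6), gives

$$\frac12|m_s^\phi-m_s|^2\le\frac{12K}{1+s}\Big(\frac{K\,\mathrm{Lip}(\phi)^2}{4(1+s)}+d_s+\delta_s\Big).\tag{A.2}$$

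We have $\Lambda_{\mu_u}(\theta)=\mathrm{KL}(\mu_u\|\mu_u^\theta)$, and $\mu_u^\theta$ is the posterior at the observation $y_u+\theta$. Write $p$ for densities of $y_u$. By Bayes' rule,

$$\mathbb E'\Lambda_{\mu_u}(\theta)=\mathbb E'\log\frac{p(y_u\mid\xi)}{p(y_u+\theta\mid\xi)}-\mathbb E'\log\frac{p(y_u)}{p(y_u+\theta)}\le\frac{|\theta|^2}{2u}.$$

Take $u=1/(6K)$. Use convexity, then (A.1) and (A.2) with $\phi=4\theta$, then (3.6) at time $u$:

$$\Lambda_\mu(\theta)\le\tfrac14\Lambda_\mu(4\theta)\le(3K+K+2K)|\theta|^2+\mathbb E'd_u+\frac1{2u}\int_0^u\mathbb E'(d_s+\delta_s)\,ds.$$

Thus $\mathbb E\delta_0\le b+(b+\delta^*)/2$. The hypothesis is preserved if we start at time $s_0$ and rescale $\xi$ by $\sqrt{1+s_0}$, because the new time $s'$ satisfies $1+s=(1+s_0)(1+s')$. So the same bound holds for every $\mathbb E\delta_{s_0}$, and $\delta^*\le3b$.

*Lipschitz functions.* Let $\ell=\mathrm{Lip}(\phi)$, and let $\xi,\xi'$ be conditionally independent samples from $\mu_S$. Both $g=(y_S-S\xi)/\sqrt S$ and its analogue for $\xi'$ are standard Gaussian. Jensen's inequality, Cauchy–Schwarz and Gaussian concentration give

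$$\mathbb E'\Lambda_{\mu_S}(\phi)\le\log\mathbb E'e^{\ell|\xi-\xi'|}\le\log\mathbb Ee^{2\ell|g|/\sqrt S}\le2\ell\sqrt{r/S}+2\ell^2/S\le3\ell^2+r/S.$$

Now (A.1) and (A.2) yield

$$\Lambda_\mu(\phi)-(3K^2+3)\ell^2\le\frac rS+12K\int_0^S\frac{\mathbb E'(d_s+\delta_s)}{1+s}\,ds.$$

Take the supremum over $\phi$, and then the expectation. ∎

### A.2 A bound on matrix elements

**Lemma 3.** *Let $\mu$ and $F$ be regular, with $\mathrm{Lip}(F)\le1$, and put $\bar F=F-\mu(F)$. Let $f_1,\dots,f_m\in H^1(\mu)$ be orthonormal in $L^2(\mu)$. For all $K,\kappa,\sigma>0$,*

$$\sum_{i,j\le m}\Big|\int f_if_j\bar F\,d\mu\Big|^2\le C\sum_{i\le m}\Big(K\sigma\log(2m)+e^{-\sigma}\mathrm{Var}_\mu(\xi)+\kappa\big(1+D_K+T_\kappa+K\|\nabla f_i\|_\mu^2\big)\Big).$$

**Proof.** *Step 1: decay of $F$ under the semigroup.* Put $g=e^{-u\mathcal L}\bar F$ and $v(u)=\|g\|_\mu^2$. Let $\mu'$ be the posterior given $g(\xi)+\sqrt\kappa Z$, and let $I=\mathbb E\,\mathrm{KL}(\mu'\|\mu)$. We have three bounds:

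- Taking $f^2=d\mu'/d\mu$ in the definition of $D_K$ gives $I\le\frac K{4\kappa}\|\nabla g\|_\mu^2+D_K$.
- By (3.3), $\mathbb E\,\mathrm{Var}_{\mu'}(g)\le2\kappa I$.
- By (3.4) for the measure $\mu'e^{-u\mathcal L}$ and data processing, $\mathbb E|\mu'(g)|^2\le4\kappa(I+T_\kappa)$.

Since $v'=-2\|\nabla g\|_\mu^2$, these give $v\le-Kv'+6\kappa(D_K+T_\kappa)$. Hence

$$v(K\sigma)\le e^{-\sigma}\mathrm{Var}_\mu(\xi)+6\kappa(D_K+T_\kappa).$$

*Step 2: a matrix inequality.* Let $S_k$ be $m\times m$ matrices with $\sum S_kS_k^\top\preceq I$ and $\sum S_k^\top S_k\preceq I$. Put $\mathbf S=\sum_k\bar F_kS_k$. In this step only, replace each $S_k$ by its symmetric $2m\times2m$ dilation, which preserves $\|\mathbf S\|$. Then $\sum S_k^2\preceq I$. It follows that $\|\sum\theta_kS_k\|\le|\theta|$ and $\sum_a(\partial_a\mathbf S)^2\preceq I$.

Let $(\xi_u)$ be the stationary diffusion with generator $-\mathcal L$. Consider the martingale

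$$\mathsf M_u=\mathbf S(\xi_u)-\mathbf S(\xi_0)+\int_0^u\mathcal L\mathbf S(\xi_s)\,ds.$$

Itô's formula and the inequality $\partial_\epsilon^2\operatorname{tr}e^{M+\epsilon B}|_{\epsilon=0}\le\operatorname{tr}(e^MB^2)$ give $\mathbb E\operatorname{tr}e^{\theta\mathsf M_u}\le2me^{\theta^2u}$. The spectrum of $\mathsf M_u$ is symmetric, so $\mathbb E\|\mathsf M_u\|\le2\sqrt{u\log(2m)}$.

Let $\mathsf M_u'$ be the same functional of the reversed path. By reversibility it has the same law, and $\mathbf S(\xi_u)-\mathbf S(\xi_0)=(\mathsf M_u-\mathsf M_u')/2$. Conditioning on $\xi_0$ gives

$$\mu(\|\mathbf S\|)\le2\sqrt{u\log(2m)}+\sqrt{v(u)}.$$

Take $u=K\sigma$, and apply (3.5) to the 1-Lipschitz function $\|\mathbf S\|$ with $\nu\propto f^2\mu$. For every $f\in H^1(\mu)$ we obtain $\int\|\mathbf S\|^2f^2d\mu\le w(f)$, where

$$w(f)=C\Big(K\sigma\log(2m)+e^{-\sigma}\mathrm{Var}_\mu(\xi)+\kappa(1+D_K+T_\kappa)\Big)\|f\|_\mu^2+C\kappa K\|\nabla f\|_\mu^2.$$

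*Step 3: choice of the matrices.* Both sides of the lemma are invariant under rotations of the $f_i$. So assume that the quadratic form $w$ is diagonal in this basis, with matrix $\mathsf W=\mathrm{diag}(w_1\le\dots\le w_m)$.

Let $U_k$ have entries $\int f_if_j\bar F_k\,d\mu$ for $i\le j$, and zero otherwise. Put $\Theta=\sum_k\|U_k\|_{HS}^2$ and

$$P_1=2I+\tfrac12\sum_kU_k\mathsf W^{-1}U_k^\top,\qquad P_2=2\mathsf W+\tfrac12\sum_kU_k^\top U_k.$$

Since $P_1^{-1}\preceq I/2$ and $P_2^{-1}\preceq\mathsf W^{-1}/2$, the matrices $S_k=P_1^{-1/2}U_kP_2^{-1/2}$ satisfy the conditions of Step 2. With $\mathbf f=(f_i)_{i\le m}$, Cauchy–Schwarz gives

$$\Theta=\int\big\langle P_1^{1/2}\mathbf f,\ \mathbf S\,P_2^{1/2}\mathbf f\big\rangle\,d\mu\le\sqrt{\operatorname{tr}(P_1\mathsf W)\operatorname{tr}P_2}.$$

Because $w_i\le w_j$ for $i\le j$, both traces are at most $2\operatorname{tr}\mathsf W+\Theta/2$. Thus $\Theta\le4\operatorname{tr}\mathsf W$. The left side of the lemma is at most $2\Theta$. ∎

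### A.3 The potential

Partition $\mathbb R^r$ into the dyadic cubes of side $2^{-n}$ in $[-n,n)^r$ and one exterior cell $J_0$. Assume $4^n\ge r$. Define

$$\Psi_{n,\tau}(\mu)=\sup_h\Big\{\log\operatorname{tr}e^{-\tau\mathcal L+h}-\frac14\log\int e^{4h}d\mu\Big\},\tag{A.3}$$

where $h$ ranges over functions that are constant on cells. This quantity is nonnegative and nondecreasing in $n$.

For $\|f\|_\mu=1$ we have $\int hf^2d\mu-\tau\|\nabla f\|_\mu^2\le\log\operatorname{tr}e^{-\tau\mathcal L+h}$. The variational formula for entropy therefore gives

$$D_{4\tau}(\mu)\le4\lim_n\Psi_{n,\tau}(\mu).\tag{A.4}$$

Consider a Gaussian $\gamma$ with covariance at most $2I$, and let $\tau\ge10$. In standardized principal coordinates, Mehler's kernel has diagonal

$$k(z)=\prod_i(1-q_i^2)^{-1/2}e^{q_iz_i^2/(1+q_i)},\qquad q_i\le e^{-\tau/2}.$$

The Golden–Thompson inequality gives $\operatorname{tr}e^{-\tau\mathcal L+h}\le\int ke^hd\gamma\le\|k\|_{L^2}\|e^h\|_{L^4}$. Computing $\|k\|_{L^2}$ yields

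$$\Psi_{n,\tau}(\gamma)\le2re^{-\tau/2}.\tag{A.5}$$

If $\mu'\propto e^U\mu$, then $\mathcal L_{\mu'}$ is unitarily equivalent to the operator on $L^2(\mu)$ with form $\|\nabla f-\frac12f\nabla U\|_\mu^2$. That operator is

$$\mathcal L_\mu+\tfrac14|\nabla U|^2-\tfrac12\mathcal L_\mu U.\tag{A.6}$$

The form is at least $\frac12\|\nabla f\|_\mu^2-\frac14\mathrm{Lip}(U)^2\|f\|_\mu^2$. So for regular $\mu\propto e^U\gamma$,

$$\Psi_{n,\tau}(\mu)\le\Psi_{n,\tau/2}(\gamma)+\tfrac\tau4\mathrm{Lip}(U)^2+\tfrac14\operatorname{osc}U.\tag{A.7}$$

For the rest of Appendix A, fix $\tau_0\ge20$ and put

$$K=12\tau_0,\qquad\kappa=3K^2+3,\qquad\Omega(\mu)=1+D_K(\mu)+T_\kappa(\mu)+e^{-\tau_0}\mathrm{Var}_\mu(\xi).$$

**Lemma 4.** *Observe a regular $F$, starting from a regular measure. For $\tau\in[\tau_0,3\tau_0]$, the potential $\Psi=\Psi_{n,\tau}(\mu_t)$ is a smooth function of $(\tau,t,y_t)$, and $\mathcal E:=-\partial_\tau\Psi\ge0$. Its Itô drift at fixed $\tau$ satisfies*

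$$|\mathrm{drift}\,\Psi|\le C_1\,\mathrm{Lip}(F)^2\,\tau_0^2\,\big(\tau_0\mathcal E+\Psi+\Omega(\mu_t)\big),$$

*where $C_1$ is universal.*

**Proof.** Write $\mu$ for the current measure. By (A.6), each operator involved is a harmonic oscillator plus a bounded potential. The Feynman–Kac formula writes its heat trace as a Gaussian integral. This is smooth in the finitely many parameters, and its derivatives are given by Duhamel's formula.

Adding a constant to $h$ does not change the objective in (A.3). Normalize $h$ so that $H=\tau\mathcal L-h$ has $\operatorname{tr}e^{-H}=1$. Let $e_1\le e_2\le\cdots$ be the eigenvalues of $H$, with real orthonormal eigenfunctions $f_i$. Put

$$p_i=e^{-e_i},\qquad\rho=\sum_ip_if_i^2\,\mu,\qquad\nu\propto e^{4h}\mu,\qquad q_{ij}=\frac{p_i-p_j}{e_j-e_i}\le\frac{p_i+p_j}2,$$

with $q_{ij}=p_i$ when $e_i=e_j$. The measure $\rho$ has Gaussian tails.

*Step 1: the maximizer.* The derivative of the objective in the value of $h$ on a cell $J$ is $\rho(J)-\nu(J)$. By Feynman–Kac, $\rho(J)$ is at least $e^{-\operatorname{osc}h}$ times its value at $h=0$. On a cell where $h$ is minimal, $\nu(J)=O(e^{-4\operatorname{osc}h})$. So when $\operatorname{osc}h$ is large, raising the minimum of $h$ increases the objective. Hence a maximizer exists.

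At a critical point, $\rho$ and $\nu$ agree on cells. Let $h,h'$ be two critical points, and let $\Sigma\ge0$ be the symmetrized KL divergence between their cell probabilities. Criticality gives $\Sigma=4(\rho'-\rho)(h'-h)$. The symmetrized relative entropy of the states $e^{-H}$ and $e^{-H'}$ equals $(\rho'-\rho)(h'-h)$. It is at least $\Sigma$, since a measurement cannot increase quantum relative entropy (Lindblad, 1975). So $\Sigma=0$, and $h'-h$ is constant.

Let $\chi\ne0$ be constant on cells with $\rho(\chi)=0$, and put $Q_{ij}=\int f_if_j\chi\,d\mu$. The second-order Taylor coefficient of the objective in the direction $\chi$ is

$$\tfrac12\sum_{ij}q_{ij}Q_{ij}^2-2\rho(\chi^2)\le-\tfrac32\rho(\chi^2)<0.$$

The implicit function theorem now shows that $\Psi$ is smooth, and $\mathcal E=\sum_ip_i\|\nabla f_i\|_\mu^2$.

From now on $h$ is the maximizer. Since $\rho(h)=\nu(h)=\frac14\mathrm{KL}(\nu\|\mu)-\Psi$,

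$$\sum_ip_ie_i=\tau\mathcal E-\rho(h)\le\tau\mathcal E+\Psi.\tag{A.8}$$

Data processing and convexity give

$$\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(\rho\|\mu)\le K\mathcal E+D_K.\tag{A.9}$$

*Step 2: the expansion.* Let $a=\mu(F)$. Changing $(t,y)$ to $(t+s,\,y+sa+\theta)$ multiplies $\mu$ by $\exp(\langle\theta,\bar F\rangle-s|\bar F|^2/2)$, up to normalization. So the drift is the sum, over the coordinates $g=\bar F_k$, of the $\epsilon^2$-coefficient of $\Psi(\mu_\epsilon)$, where

$$\mu_\epsilon\propto e^{\epsilon g-\epsilon^2g^2/2}\mu.$$

The maximizer is nondegenerate. This coefficient is therefore the maximum over $\chi$ of the $\epsilon^2$-coefficient $\Xi(\chi)$ of the objective at $(\mu_\epsilon,h+\epsilon\chi)$.

By (A.6), passing to $\mu_\epsilon$ adds to $\mathcal L$ the potential

$$-\tfrac\epsilon2\mathcal Lg+\epsilon^2\big(\tfrac12g\mathcal Lg-\tfrac14|\nabla g|^2\big)+O(\epsilon^3).$$

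Define

$$M_{ij}=\int f_if_jg\,d\mu,\qquad\beta_{ij}=\tau\int f_j\,\nabla f_i\cdot\nabla g\,d\mu,\qquad R_{ij}=\frac\tau2\int f_if_j\,\mathcal Lg\,d\mu.$$

Integration by parts and the eigenvalue equation give

$$\beta_{ij}+\beta_{ji}=2R_{ij},\qquad\beta_{ji}-\beta_{ij}=(e_j-e_i)M_{ij},\qquad\tau\int|\nabla g|^2f_i^2\,d\mu=\sum_j(e_j-e_i)M_{ij}^2.$$

Let $\zeta$ equal $\nu(g\mid J)-\rho(g\mid J)$ on each cell $J$. The second term of (A.3) contributes $-2\nu(\chi^2)-\nu(\chi g)+\frac18\nu(g)^2$ to $\Xi(\chi)$, and $\nu(\chi g)=\sum_{ij}p_iM_{ij}Q_{ij}+\rho(\chi\zeta)$. Expanding the first term by Duhamel's formula, we get

$$\Xi(\chi)=\Xi_0-\tfrac12\Big(\sum_ip_i\beta_{ii}\Big)^2-2\rho(\chi^2)-\rho(\chi\zeta)+\tfrac18\nu(g)^2,$$

$$\Xi_0=\sum_{ij}\Big[\tfrac12q_{ij}(R_{ij}+Q_{ij})^2-p_iM_{ij}(R_{ij}+Q_{ij})+\tfrac14p_i(e_j-e_i)M_{ij}^2\Big].$$

The sums converge absolutely, by Parseval's identity and the three identities above.

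Fix $i<j$, and put $\omega=e_j-e_i\ge0$ and $z=\beta_{ij}+Q_{ij}$. Then $R_{ij}+Q_{ij}=z+\omega M_{ij}/2$ and $\omega q_{ij}=p_i-p_j$. So the terms $(i,j)$ and $(j,i)$ of $\Xi_0$ add up to

$$q_{ij}z^2-2p_jM_{ij}z-\omega p_jM_{ij}^2.\tag{A.10}$$

A diagonal term is half of this expression. The key point is that $M_{ij}$ now carries only the smaller weight $p_j$.

*Upper bound.* Use $-\rho(\chi\zeta)\le\frac12\rho(\chi^2)+\frac12\rho(\zeta^2)$. With $\bar p=(p_i+p_j)/2$, the remaining term $-\frac32\rho(\chi^2)$ contributes $-3\bar pQ_{ij}^2$ to the pair. The total for the pair is then at most

$$2\bar pz^2-3\bar pQ_{ij}^2+p_jM_{ij}^2\le6p_i\beta_{ij}^2+p_jM_{ij}^2.$$

*Lower bound.* Take $\chi=0$. Then (A.10) equals

$$q_{ij}\beta_{ij}^2-p_jM_{ij}(\beta_{ij}+\beta_{ji})\ge-p_jM_{ij}^2-\tfrac12\big(p_i\beta_{ij}^2+p_j\beta_{ji}^2\big).$$

Together,

$$\big|\max_\chi\Xi\big|\le6\sum_{ij}p_i\beta_{ij}^2+\sum_{ij}\min(p_i,p_j)M_{ij}^2+\rho(\zeta^2)+\nu(g)^2.\tag{A.11}$$

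*Step 3: summing over coordinates.* By homogeneity assume $\mathrm{Lip}(F)=1$. Parseval's identity bounds the first term of (A.11), summed over $k$, by $6\tau^2\mathcal E$.

For the second term, write $\min(p_i,p_j)=\sum_{m\ge\max(i,j)}(p_m-p_{m+1})$. Apply Lemma 3 to each $f_1,\dots,f_m$, with $\sigma=\tau_0$. Since $p_m\le1/m$, summation by parts gives

$$\sum_m(p_m-p_{m+1})\,m\log(2m)\le\sum_mp_m\big(1+\log(2m)\big)\le2+\sum_mp_me_m.$$

By (A.8), the second term is at most $C\tau_0^2(\tau_0\mathcal E+\Psi+\Omega)$.

In the third term, the cubes contribute at most $r4^{-n}\le1$. For the exterior cell,

$$\rho(J_0)\,\mathrm{KL}\big(\rho(\cdot\mid J_0)\,\|\,\mu\big)\le\mathrm{KL}(\rho\|\mu)+\log2,$$

and the same holds for $\nu$. Hence (3.4) and (A.9) bound the third and fourth terms by $C\kappa(K\mathcal E+\Omega)$. ∎

### A.4 Adding and removing an observation

Write $G=Ax+N(x)$, and regard all maps as functions of $\xi=(I+A^\top A)^{1/2}x$. Then $Ax$ is 1-Lipschitz and $N$ is $\eta$-Lipschitz. Assume first that $N\in C_c^\infty$. Define

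$$G_0=\sqrt{1-\eta}\,Ax,\qquad F_+=\sqrt\eta\,Ax+N/\sqrt\eta,\qquad F_-=\sqrt{(1-\eta)/\eta}\;N.$$

Both $F_\pm$ have squared Lipschitz constant at most $4\eta$. Moreover,

$$G=\sqrt{1-\eta}\,G_0+\sqrt\eta\,F_+,\qquad F_-=-\sqrt\eta\,G_0+\sqrt{1-\eta}\,F_+.$$

This is a rotation. So observing $(G_0,F_+)$ for unit time is equivalent to observing $(G,F_-)$ for unit time.

For $t\in[0,1]$ and $s\ge0$, define two random measures. Each is a posterior law of $\sqrt{1+s}\,\xi$:

- $\mu_{t,s}^+$, after observing $G_0$ for time 1, $F_+$ for time $t$, and $\xi$ for time $s$;
- $\mu_{t,s}^-$, after observing $G$ for time 1, $F_-$ for time $t$, and $\xi$ for time $s$.

All of these are regular. The measure $\mu_{0,s}^+$ is Gaussian, $\mu_{1,s}^+$ and $\mu_{1,s}^-$ have the same law, and $\mu_{0,0}^-=\mu_Y$.

Their compactly supported parts $U$ have oscillation and Lipschitz constant at most affine in the norm of the observations of $G$ and $F_\pm$, uniformly in $s$ and $t$. By (A.7), the potentials below are therefore dominated by an integrable random variable, uniformly in $n,s,t$. By (A.4),

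$$b:=\sup_{\pm,t,s}\mathbb E\,D_K(\mu_{t,s}^\pm)<\infty.$$

Next we bound the variances. Given $G_0$, the posterior variance of $\xi$ is at most $2r$. For $G$, put $\tilde A=A(I+A^\top A)^{-1/2}$. Then

$$\xi+\tilde A^\top N-\tilde A^\top Y=(I+A^\top A)^{-1/2}X-\tilde A^\top Z\sim\mathcal N(0,I_r).$$

The map $\xi\mapsto\xi+\tilde A^\top N$ shrinks distances by a factor of at most 2, so $\mathbb E\,\mathrm{Var}(\xi\mid Y)\le4r$. Observing $\xi$ for time $s$ gives the bound $r/s$. Hence every $\mu_{t,s}^\pm$ has expected variance at most $(1+s)\min(4r,r/s)\le5r$.

The family $\mu_{t,s}^\pm$ is closed under further linear observation and rescaling. So Lemma 2 with $S=e^{\tau_0}$ applies to each member, and

$$\mathbb E\,\Omega(\mu_{t,s}^\pm)\le\bar\Omega:=C\big(1+\tau_0^2b+re^{-\tau_0}\big).$$

Suppose $\alpha:=4C_1\eta\tau_0^2\le1$. Fix $n$ and $s$, and set

$$\psi_+(t)=\mathbb E\,\Psi_{n,(1+t)\tau_0}(\mu_{t,s}^+),\qquad\psi_-(t)=\mathbb E\,\Psi_{n,(3-t)\tau_0}(\mu_{t,s}^-).$$

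The change in $\tau$ adds $-\tau_0\mathcal E$ to the drift in the first case and $+\tau_0\mathcal E$ in the second. This absorbs the term $\alpha\tau_0\mathcal E$ from Lemma 4. Itô's formula, with localization and dominated convergence, gives in integrated form

$$\psi_+'\le\alpha(\psi_++\bar\Omega),\qquad\psi_-'\ge-\alpha(\psi_-+\bar\Omega).$$

We have $\psi_+(1)=\psi_-(1)$, and (A.5) bounds $\psi_+(0)$. Apply Grönwall's inequality forward for $\psi_+$ and backward for $\psi_-$. This gives $\psi_\pm(t)\le e^2(2re^{-\tau_0/2}+2\alpha\bar\Omega)$. Let $n\to\infty$ and use (A.4):

$$b\le C\big(1+re^{-\tau_0/2}\big)+C\eta\tau_0^4\,b.$$

Choose $\tau_0=c_0\eta^{-1/4}$ with $c_0$ a small universal constant, and choose $\eta_0$ so that $\tau_0\ge20$. Then $\alpha\le1$ and the last term is at most $b/2$. Since $b$ is finite, we can absorb that term. Using Lemma 2 once more,

$$\mathbb E\big[D_K(\mu_Y)+T_\kappa(\mu_Y)\big]\le C\tau_0^2\big(1+re^{-\tau_0/2}\big).\tag{A.12}$$

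For a general $N$, cut off and mollify to obtain $3\eta$-Lipschitz maps in $C_c^\infty$ that converge to $N$ locally uniformly. With $X$ and $Z$ fixed, the posterior densities converge pointwise under a common Gaussian envelope. Both defects are suprema of quantities that converge. So Fatou's lemma extends (A.12), after decreasing $c_0$.

To remove the additive 1, apply (A.12) to the product of $m$ copies of $G$, which has the same $\eta$. Both defects are superadditive over products: multiply the test functions $f$, and add the test functions $\phi$. Divide by $m$ and let $m\to\infty$.

For small $c_0$, our $K$ and $\kappa$ are below those in Theorem 2, and the defects are nonincreasing in these parameters. This proves the main claim. If $A=0$, use $G_0=0$, $F_+=N$ and $F_-=0$. The squared Lipschitz constants are then at most $\eta^2$, which gives the last claim. ∎

## B. Proof of Theorem 1 and Its Corollaries

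In this appendix, $K$ and $\kappa$ are as in Theorem 2. We may assume that $1/\eta$ is polynomial in $r,L,1/\varepsilon$. Indeed, increasing $\eta$ to such a value adds at most $\varepsilon/2$ to the error bounds.

**Lemma 5.** *Let $\eta\le1/2$, let $\mu$ be the posterior of $\xi$ given $Y=y$, and put $R^2=r+|y|^2$. For any $K'\ge1$ and $\varepsilon'\in(0,1)$, one can sample from a law $\nu$ with*

$$\mathrm{KL}(\nu\|\mu)\le D_{K'}(\mu)+\varepsilon',\qquad\nu(|\xi|^2)\le CR^2,$$

*in expected time polynomial in $d,R,K',1/\varepsilon'$.*

**Proof.** We have $\mu\propto e^{-V}$ with $V=\frac12|(x,G(x))-(0,y)|^2$. The map $\xi\mapsto(x,G(x))$ is an isometry plus a $\frac12$-Lipschitz map. Hence

$$\frac{|\xi|^2}{16}-R^2\le V\le\frac94|\xi|^2+R^2,\qquad|V(\xi)-V(u)|\le3(R+|u|)|\xi-u|+2|\xi-u|^2.$$

Let $h=c/(rR^2)$, and start from $\nu_0=\mathcal N(0,I/5)$. In each step, draw $u\sim\mathcal N(\xi,hI)$ and then draw a new $\xi$ from the density proportional to $e^{-V(\xi)-|\xi-u|^2/(2h)}$. This chain preserves $\mu$. By the bounds on $V$, all its laws satisfy

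$$\nu_k\le e^{CR^2}\mu\le e^{C'R^2}\mathcal N(0,8I).\tag{B.1}$$

This gives the second moment bound.

Subadditivity of entropy and the Gaussian log-Sobolev inequality give $D_{K'+2s}(\mu*\mathcal N(0,sI))\le D_{K'}(\mu)$. Let $k(s)$ be the KL divergence of $\nu_k*\mathcal N(0,sI)$ from $\mu*\mathcal N(0,sI)$. By de Bruijn's identity, $-k'$ is half the relative Fisher information. So

$$k'(s)\le-\frac2{K'+2s}\big(k(s)-D_{K'}\big).$$

The second half of the step cannot increase KL. Each step therefore multiplies $(\mathrm{KL}-D_{K'})_+$ by at most $K'/(K'+2h)$. The initial divergence is at most $CR^2$, so polynomially many steps suffice.

It remains to implement the second draw. With $\omega=18rh(R+|u|)^2$, we have $|V(\xi)-V(u)|\le\omega+|\xi-u|^2/(4rh)$. Propose $\xi\sim\mathcal N\big(u,\frac h{1-1/(2r)}I\big)$ and accept it with probability

$$\exp\Big(V(u)-V(\xi)-\omega-\frac{|\xi-u|^2}{4rh}\Big).$$

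This is exact rejection sampling. By Jensen's inequality its acceptance rate is at least $e^{-2\omega-1}$. By (B.1), $\mathbb Ee^{|u|^2/36}\le e^{CR^2}$. Jensen's inequality and the choice of $h$ then give $\mathbb Ee^{2\omega}\le C$. ∎

Corollary 1 follows from Lemma 5 and Theorem 2.

**Proof of Theorem 1.** If $y\sim\varphi$, the path in Algorithm 1 is a Brownian motion, and the exponential in step 3 has mean one. So $\int\mathbb E\hat f=1$.

If $y\sim f_Y$, the path has the law of $tG(X)+B_t$. Put $\hat a_t=\hat a_j$ on $[t_j,t_{j+1})$. By (3.2),

$$\log f_Y-\log\hat f=\int_0^1\langle a_t-\hat a_t,\ dy_t-a_t\,dt\rangle+\frac12\int_0^1|a_t-\hat a_t|^2dt.\tag{B.2}$$

The gap is therefore $\frac12\mathbb E\int|a_t-\hat a_t|^2dt$, and the stochastic integral has variance twice the gap. It suffices to bound the gap.

The observation $y_t/\sqrt t$ follows (1.1) with generator $\sqrt t\,G$. This generator is $\eta$-nonlinear with linear part $\sqrt t\,A$. In the corresponding coordinates $\xi$, the map $G$ has squared Lipschitz constant at most $L_t^2=\min(L^2,9/(4t))$. At $t=0$ the posterior is the prior.

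Run Lemma 5 with $K'=3K$, and average enough samples to make the Monte Carlo variance at most $\varepsilon'$. By (3.4) and Theorem 2,

$$\mathbb E|a_{t_j}-\hat a_j|^2\le4\kappa L_{t_j}^2\big(Cre^{-c\eta^{-1/4}}+\varepsilon'\big)+\varepsilon'.$$

For $n\ge L^2$ we have $\frac1n\sum_{j<n}L_{t_j}^2\le C\log(1+L^2)$. Since $a_t$ is a martingale,

$$\sum_j\int_{t_j}^{t_{j+1}}\mathbb E|a_t-a_{t_j}|^2dt\le\frac{\mathrm{Var}\,G(X)}n\le\frac{L^2r}n.$$

Take $n$ and $1/\varepsilon'$ polynomially large, and absorb $\kappa$ into the exponential by decreasing $c$. The claim for $A=0$ follows in the same way from the last claim of Theorem 2. ∎

**Proof of Corollary 2.** Assume $\mathrm{KL}(P\|f_Y)<\infty$. The law $f_Y$ is a $\sqrt{1+L^2}$-Lipschitz image of a standard Gaussian. By Talagrand's transport inequality, there is a coupling of $Y\sim f_Y$ and $Y+v\sim P$ with

$$\mathbb E|v|^2\le2(1+L^2)\,\mathrm{KL}(P\|f_Y).$$

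Use the same bridge for both. The two posteriors at time $t$ are then $\mu$ and $\mu^\phi$, where $\phi=t\langle v,G\rangle$. Put

$$\Delta=D_K(\mu)+T_\kappa(\mu)+\kappa t^2L_t^2|v|^2.$$

For every $\nu$,

$$\mathrm{KL}(\nu\|\mu^\phi)=\mathrm{KL}(\nu\|\mu)-\big(\nu(\phi)-\mu(\phi)\big)+\Lambda_\mu(\phi).$$

By (3.4), this lies between $\frac12\mathrm{KL}(\nu\|\mu)-C\Delta$ and $\frac32\mathrm{KL}(\nu\|\mu)+C\Delta$. The Fisher information of $\nu$ relative to $\mu$ is at most twice that relative to $\mu^\phi$, plus $2\,\mathrm{Lip}(\phi)^2$. Hence $D_{3K}(\mu^\phi)\le C\Delta$.

Both $\mu^\phi$ and the output of Lemma 5 for $\mu^\phi$ are therefore within KL divergence $C(\Delta+\varepsilon')$ of $\mu$. Apply (3.4) to each, and use $t^2L_t^4\le C$ and $\kappa^2=1/\eta$. As in the proof of Theorem 1,

$$\Gamma':=\frac12\mathbb E_P\int_0^1|a_t-\hat a_t|^2dt\le C\big(\Gamma+\mathbb E|v|^2/\eta\big).$$

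The path law under $P$ has relative entropy $\mathrm{KL}(P\|f_Y)$ with respect to the path law under the model. By Girsanov's theorem under finite entropy (Léonard, 2012), $dy_t-a_t\,dt$ is a Brownian increment plus a drift $u_t\,dt$, with $\frac12\mathbb E\int|u_t|^2dt\le\mathrm{KL}(P\|f_Y)$. So the mean absolute value of (B.2) is at most

$$\Gamma'+\sqrt{2\Gamma'}+2\sqrt{\Gamma'\,\mathrm{KL}(P\|f_Y)},$$

which gives the claim. ∎

## C. Proof of Theorem 3

**The generator.** On $\mathbb R^3$, let

$$g(u)=\mathrm{sign}(u_1u_2u_3)\min(|u_1|,|u_2|,|u_3|,1).$$

This function is continuous, piecewise linear and 1-Lipschitz, so a fixed ReLU network computes it. Let $q>0$ be the mean of $|g|$ under the standard Gaussian. Put $M=32/q^2$ and $\beta^2=Mr/d$.

Given the sets $S_j$, define $G_j(x)=\beta g(x_{S_j})$. With probability $1-o(1)$, each index lies in at most $4d/r$ of the sets. Then $G$ is $L_0$-Lipschitz with $L_0^2=4M$.

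**Its likelihoods are large.** Let $\mathcal A$ be the set of $y$ with

$$\max_{\sigma\in\{\pm1\}^r}\ \sum_jy_j\prod_{i\in S_j}\sigma_i\ \ge\ \beta qd/2.$$

For a model sample, the choice $\sigma=\mathrm{sign}(X)$ gives $\beta\sum_j|g(X_{S_j})|$ plus an $\mathcal N(0,d)$ variable. By Chebyshev's inequality, $Y\in\mathcal A$ with probability $1-o(1)$.

A union bound gives $\int_{\mathcal A}\varphi\le2^re^{-Mq^2r/8}\le e^{-3r}$. So the part of $\mathcal A$ where $f_Y\le e^{2r}\varphi$ has model probability at most $e^{-r}$. Hence $f_Y(Y)>e^{2r}\varphi(Y)$ with probability $1-o(1)$.

**An estimator gives a test.** Suppose an estimator has gap at most $r/4$. Since $\mathbb E[\hat f(Y)/f_Y(Y)]\le1$, the negative part of $\log(f_Y/\hat f)$ has mean at most 1. By Markov's inequality, $\log(f_Y/\hat f)\le r$ with probability at least $3/4-o(1)$.

Consider the test that accepts when $\hat f(y)>e^r\varphi(y)$. It rejects if the degree condition fails, or if the estimator runs for more than $r$ times its expected time bound under the model. It accepts model samples with probability at least $3/4-o(1)$. Because $\int\mathbb E\hat f\le1$, it accepts $y\sim\varphi$ with probability at most $e^{-r}$.

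**The reduction.** Given $(S,b)$, draw the magnitudes $|x_i|$ of independent standard Gaussians. They determine $m_j=\beta|g(x_{S_j})|$. Draw $u_j=|m_j+Z_j|$, and draw independent signs $\zeta_j$ with mean $\min(1,2\tanh(m_ju_j))$. Output

$$y_j=u_jb_j\zeta_j.$$

Suppose $b$ is planted. The sign of an $\mathcal N(\pm m,1)$ variable with magnitude $u$ has mean $\pm\tanh(mu)$. Also $\mathbb E[b_j\mid s,S]=\frac12\prod_{i\in S_j}s_i$, and $\max_jm_ju_j\to0$ in probability. So $y$ is within total variation $o(1)$ of a model sample with $X_i=s_i|x_i|$. The test accepts with probability at least $3/4-o(1)$.

Suppose $b$ is uniform. Given the $m_j$, the $y_j$ are independent equal mixtures of $\mathcal N(m_j,1)$ and $\mathcal N(-m_j,1)$. Their likelihood ratio against $\varphi$ has second moment

$$\prod_j\cosh(m_j^2)\le e^{d\beta^4/2}=e^{o(r)}.$$

By Cauchy–Schwarz, the test accepts with probability at most $e^{-r/2+o(r)}$. This contradicts the noisy 3-XOR assumption. ∎
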